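\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
An Exact Criterion for Bounded Covariance in Linearized Distributed Pose Estimation under Unknown Correlations
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a multi-agent system can keep its reported covariances bounded while treating the correlations between its estimates as unknown, as covariance intersection does. We use the linearized invariant-error model with constant Jacobians, which for range sensors means a formation at rest, and allow intermittent links with bounded gaps. A filter is called conservative if its covariances are data-independent and each of its steps is consistent under unknown correlations. For any sensors and any grouping of the agents into clusters, we show that there is exactly one obstruction: a bounded family of locally invisible displacements. If it is present, the reported covariance of every conservative filter diverges, even with nonlinear rules and unlimited memory. If it is absent, a finite bank of scalar covariance intersection updates keeps the covariance bounded. Observability does not remove the obstruction. We construct bounded-degree networks of $N$ agents with attitude and range sensors on which the centralized Kalman filter has $O(1)$ error per agent, while a conservative filter must handle $\Omega(N)$ agents jointly to stay bounded. For bidirectional networks, we also classify the finite sensor sets that admit such a gap.
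\end{abstract}

\section{INTRODUCTION}
Agents that localize one another soon hold correlated estimates, and tracking all the correlations does not scale. Covariance intersection (CI)~\cite{julier} avoids this bookkeeping by reporting a covariance that is valid for every correlation. The accepted price is a loss of accuracy. When all agents estimate one common state, stability is not lost, since CI has bounded covariance under collective observability and connectivity~\cite{battistelli}.

In distributed pose estimation each agent has its own state, and less is known. Carrillo-Arce \emph{et al.}~\cite{carrillo} fuse relative poses by CI. Li \emph{et al.}~\cite{li}, whose work is our starting point, combine CI with the invariant Kalman filter (KF) on $SE_2(3)$. They analyze the stability of this filter, DInCIKF, for full-pose measurements on a fixed graph with a spanning tree rooted at the environment. Xu \emph{et al.}~\cite{xu} establish first-order consistency of an extension to SLAM. Zhu and Kia~\cite{zhu} design conservative updates for partial measurements such as ranges. Chang \emph{et al.}~\cite{chang} derive bounded covariance from observability, but each of their robots estimates the entire team. Optimality results for CI and its split variants~\cite{trumpf,esci} concern a single fusion. Closest to our question, Cros \emph{et al.}~\cite{cros} characterize when one range measurement improves one conservative update, and show that sometimes it helps neither agent. To our knowledge, it has remained open when a whole network can be stabilized by some sequence of such updates.

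We answer this question for the linearized model with constant Jacobians and for the conservative filters of Definition~\ref{def:cons}. The contributions are as follows. First, we give a necessary and sufficient condition for bounded covariance, valid for arbitrary sensors and clusters and for intermittent links with bounded gaps (Theorem~\ref{thm:main}). Second, we show that on some well-conditioned range networks no conservative filter is stable unless it handles a constant fraction of the team jointly (Theorem~\ref{thm:range}). Team-sized estimates such as those of~\cite{chang} are thus unavoidable in this class. Third, for bidirectional networks we classify all finite sensor sets: either a DInCIKF-type filter bounds every quantity of an agent that the centralized KF bounds, or clusters of linear size are needed on some networks (Theorem~\ref{thm:dich}). This explains why the object-level measurements of~\cite{li} work well with CI.

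The obstruction that we identify is a bounded, real-valued form of local consistency in constraint satisfaction~\cite{mackworth}, which is known to be too weak for linear equations over finite fields~\cite{feder}. It also resembles the pseudocodewords of iterative decoding~\cite{vontobel} and the gap between trilateration and rigidity~\cite{aspnes}.

Section II collects preliminaries and Section III states the problem. Section IV adapts DInCIKF to partial measurements. Section V contains the main results, Section VI gives examples, and Section VII concludes. Supporting proofs are in the Appendix.

\section{Preliminaries}
\subsection{Consistency and Covariance Intersection}
Symmetric matrices are compared in the positive semi-definite order.
\begin{definition}[Consistency]
An estimate $\hat y$ of $y$ with reported covariance $P$ is consistent if $\mathbf E[(y-\hat y)(y-\hat y)^\top]\le P$.
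\end{definition}

CI rests on the following consequence of the Cauchy--Schwarz inequality.
\begin{lemma}[CI inequality]\label{lem:ci}
Let $\mathbf E[e_le_l^\top]\le P_l$, $\alpha_l>0$ and $\sum_l\alpha_l=1$. For any joint distribution, $e=\sum_le_l$ satisfies $\mathbf E[ee^\top]\le\sum_lP_l/\alpha_l$.
\end{lemma}

For scalars with $P_l=\sigma_l^2$, the best weights give the root-mean-square (RMS) bound $\sum_l\sigma_l$. We call this a \emph{scalar CI update}.

\subsection{Subspace Lattices and Expanders}
The lattice generated by a family of subspaces is its closure under sums and intersections. It is distributive if $U\cap(U'+U'')=(U\cap U')+(U\cap U'')$ for all of its members. We use the following published facts.

\begin{lemma}[{\cite[Ch.~1, Prop.~7.1]{pp}, \cite{birkhoff}}]\label{lem:lattice}
If finitely many subspaces of $\mathbb R^m$ generate a distributive lattice, then $\mathbb R^m$ has a basis such that each of them is spanned by basis vectors. Otherwise the lattice contains distinct $U_1,U_2,U_3$ whose pairwise intersections all equal one subspace $U_\wedge$ and whose pairwise sums all equal one subspace $U_\vee$.
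\end{lemma}

For a vertex set $I$ of a graph, let $\Gamma(I)$ consist of $I$ and its neighbors. The next lemma is the small-set expansion of random regular graphs, specialized to degree $16$.
\begin{lemma}[{\cite[Thm.~4.16]{hlw}}]\label{lem:exp}
There is $\beta_0>0$ such that, for all large $n$ and $r=\lfloor\beta_0n\rfloor$, some $16$-regular graph on $n$ vertices satisfies $|\Gamma(I)|\ge\frac78\cdot17|I|$ whenever $|I|\le2r$.
\end{lemma}

\section{Problem Formulation}
\subsubsection{System Kinematics}
Each agent $i$ in a set $\mathcal V$ of size $N$ has a state $\xi_i\in V=\mathbb R^m$, its deviation from a nominal trajectory, with
\begin{equation}\label{eq:dyn}
\xi_i(k+1)=A\xi_i(k)+w_i(k),\quad w_i(k)\sim\mathcal N(0,Q_i).
\end{equation}
We assume $Q_i>0$ and $(A-I)^m=0$. The main case is the invariant error $\xi=(\theta,p,v)\in\mathbb R^9$ of an inertial measurement unit (IMU), for which~\cite{li}
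\begin{equation}\label{eq:imu}
A=\begin{bmatrix}I&0&0\\ \frac12g^\wedge\Delta t^2&I&I\Delta t\\ g^\wedge\Delta t&0&I\end{bmatrix}.
\end{equation}
Here $g$ is gravity and $g^\wedge\theta=g\times\theta$. Let $V_0=\ker(A-I)$. For \eqref{eq:imu}, this is the four-dimensional space of translations and yaw.

\subsubsection{Measurement Model}
A node $f$ with $\xi_f=0$ represents the known features. The edge set $\mathcal E$ consists of ordered pairs $e=(j,i)$ with $i\in\mathcal V$ and $j\in\mathcal V\cup\{f\}$, $j\ne i$. Edge $e$ provides
\begin{equation}\label{eq:meas}
z_e(k)=H_e(\xi_i(k)-\xi_j(k))+n_e(k),
\end{equation}
where $n_e(k)\sim\mathcal N(0,R_e)$. Several sensors on one edge are stacked. All noises and initial states are independent and zero-mean Gaussian, with positive definite covariances. The network is \emph{bidirectional} if every edge between agents has a reverse edge with the same sensors.

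The \emph{blind subspace} of an edge or a sensor is the $A$-invariant subspace
$$U_e=\{x\in V: H_eA^tx=0\ \text{for all } t\ge0\}.$$
A tuple $x=(x_i)$ is \emph{invisible} to $e=(j,i)$ if $x_i-x_j\in U_e$, where always $x_f=0$. The network is \emph{observable} if only $x=0$ is invisible to all edges.

\begin{remark}
The pose sensor of~\cite{li} has $H_e=[I_6\ 0]$ and $U_e=\{0\}$. For attitude and range sensors we consider a formation at rest and refer each position error to the agent's own location, which leaves \eqref{eq:imu} unchanged. Attitude then has $H_e=[I_3\ 0\ 0]$, and a range along the unit vector $u$ has $H_e=[0\ u^\top\ 0]$.
\end{remark}

\subsubsection{Communication Network}
We allow filters that track correlations within clusters. An \emph{architecture} is a finite set of \emph{cells}. Cell $c$ estimates the joint state of a cluster $S_c\subseteq\mathcal V$, and the clusters cover $\mathcal V$. It takes estimates from a set $\mathcal N_c$ of cells, with $c\in\mathcal N_c$. Put $\bar S_c=\bigcup_{d\in\mathcal N_c}S_d$. The cell also reads the measurements of a set $\mathcal E_c$ of edges with endpoints in $\bar S_c\cup\{f\}$. The \emph{width} of the architecture is $\max_c|\bar S_c|$.

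DInCIKF uses the \emph{agent-wise} architecture: $S_i=\{i\}$, the set $\mathcal N_i$ consists of $i$ and the agents with an edge into $i$, and $\mathcal E_i$ consists of the edges into $i$. Different cells may share a cluster, so schemes that regroup the agents over time are also covered.

\begin{assumption}\label{as:B}
The schedule is deterministic. In any $B$ consecutive time steps, each edge gives a measurement and each $d\in\mathcal N_c$ can transmit to $c$ at least once.
\end{assumption}

This assumption holds throughout. A \emph{record} of cell $c$ is a triple $(\Lambda,\hat y,P)$. Here $\Lambda$ is a linear function of the present and past states of $S_c$, $\hat y$ is an estimate of $\Lambda(\xi)$, and $P$ is a reported covariance. Each cell starts with the prior of $\xi_{S_c}(0)$. A \emph{step} of $c$ creates a record. Its estimate is any measurable function of the estimates in existing records of cells in $\mathcal N_c$ and of the measurements so far on $\mathcal E_c$.

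\begin{definition}[Conservative filter]\label{def:cons}
A step is conservative if its output is consistent whenever the system obeys \eqref{eq:dyn} and \eqref{eq:meas} and the errors of the input records are zero-mean Gaussian vectors with the following properties.
\begin{enumerate}
\item Each input record is consistent.
\item The input errors and the states are jointly independent of the measurement noises.
\item For each $k$, the states up to time $k$ and the errors of the inputs concerning only those states are jointly independent of $(w(s))_{s\ge k}$.
\end{enumerate}
A conservative filter performs finitely many conservative steps at each time. The choice of steps and the reported covariances do not depend on the measured values. The filter is \emph{stable} if at each time $k$ every cell holds a record of $\xi_{S_c}(k)$ whose covariance $P_c(k)$ is bounded in $k$.
\end{definition}

Conditions 2) and 3) enlarge the class, because they let a step exploit the independence of the noises. The class contains KF prediction and update, CI with any covariance-dependent weights, and split updates that exploit the current noises~\cite{esci}. Hence it contains the linearized DInCIKF and, with one cell, the centralized KF. Our question is \emph{for which networks and architectures a stable conservative filter exists}.

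\begin{remark}
Our lower bounds concern the reported covariance, which is the guarantee that such a filter offers. They do not assert that the realized error diverges. They also do not apply to observers without this guarantee, which can be stable under observability~\cite{decarli}, or to schemes that rely on a bound for the joint covariance of the whole team~\cite{farina}.
\end{remark}

\section{Covariance Intersection with Partial Measurements}
\subsection{Windowed Measurements}
Let $G_e$ have orthonormal rows spanning $U_e^\perp$.
\begin{lemma}\label{lem:edge}
There is a constant $\rho>0$ with the following property. For any window of $mB$ consecutive times containing $k$, the measurements of $e=(j,i)$ in the window determine linearly a vector
$$y_e(k)=G_e(\xi_i(k)-\xi_j(k))+\nu_e,\qquad\mathbf E[\nu_e\nu_e^\top]\le\rho^2I.$$
The error $\nu_e$ depends only on $n_e,w_i,w_j$ within the window.
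\end{lemma}
\begin{proof}
Choose $m$ measurement times $t$ in the window. Up to noise of the stated kind, $z_e(t)$ equals $H_eA^{t-k}(\xi_i(k)-\xi_j(k))$. Since $(A-I)^m=0$, the function $t\mapsto H_eA^{t-k}x$ is a polynomial of degree less than $m$ on the integers. The stacked matrix therefore has kernel $U_e$, and $G_e$ is a left multiple of it. Only finitely many patterns of the differences $t-k$ occur, which gives a uniform $\rho$.
\end{proof}

\subsection{The Filter}
Bars denote predictions and hats denote updates, with $\bar\xi_f=0$ and $\bar P_f=0$. Using the window that ends at the current time, agent $i$ sets $M_e=2G_e\bar P_jG_e^\top+2\rho^2I$ and computes
\begin{equation}\label{eq:ci}
\begin{aligned}
\hat P_i^{-1}&=\alpha_i\bar P_i^{-1}+\sum_e\alpha_eG_e^\top M_e^{-1}G_e,\\
\hat P_i^{-1}\hat\xi_i&=\alpha_i\bar P_i^{-1}\bar\xi_i+\sum_e\alpha_eG_e^\top M_e^{-1}(y_e+G_e\bar\xi_j).
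\end{aligned}
\end{equation}
The sums run over the edges $e=(j,i)$ for which $j=f$ or $j$ currently transmits. The weights may vary with time, sum to one, and are at least a fixed $\underline\alpha>0$.

\begin{algorithm}
\caption{Windowed CI filter at agent $i$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1: Prediction.} Set $\bar\xi_i(k)=A\hat\xi_i(k-1)$ and $\bar P_i(k)=A\hat P_i(k-1)A^\top+Q_i$. If $k<mB$, keep the prediction and skip the remaining steps.
\STATE \textbf{Step 2: Windowing.} Form $y_e(k)$ by Lemma~\ref{lem:edge}.
\STATE \textbf{Step 3: CI update.} Compute $\hat\xi_i(k),\hat P_i(k)$ by \eqref{eq:ci}.
\end{algorithmic}
\end{algorithm}

Two applications of Lemma~\ref{lem:ci}, one for $M_e$ and one for \eqref{eq:ci}, show that Algorithm~\ref{alg} is conservative and consistent.

\begin{lemma}\label{lem:path}
Take a directed path from $f$ to $i$, and let $O$ be the intersection of the spaces $U_e^\perp$ along it. In Algorithm~\ref{alg}, $\ell^\top\hat P_i(k)\ell$ is bounded in $k$ for every $\ell\in O$.
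\end{lemma}
\begin{proof}
We use induction along the path. Let $e=(j,i)$ be one of its edges, and suppose that the form $\bar P_j$ is bounded on $O$. Whenever $e$ enters \eqref{eq:ci}, we have $G_e\hat P_iG_e^\top\le M_e/\underline\alpha$, so
$$\ell^\top\hat P_i\ell\le2(\ell^\top\bar P_j\ell+\rho^2\|\ell\|^2)/\underline\alpha,\qquad\ell\in O.$$
This happens at least every $B$ steps. In between, $\hat P_i\le\bar P_i/\underline\alpha$. Since $A^\top O\subseteq O$, both $\bar P_i$ and $\hat P_i$ stay bounded on $O$.
\end{proof}

\section{Theoretical Analysis}
\subsection{Stability Criterion}
\begin{definition}[Phantom]\label{def:ph}
A phantom is a family of nonempty bounded sets $K_c\subset V^{S_c}$, one for each cell, such that every $x\in K_c$ has an extension $\bar x\in V^{\bar S_c}$ that is invisible to all edges in $\mathcal E_c$ and satisfies $\bar x_{S_d}\in K_d$ for all $d\in\mathcal N_c$. It is \emph{trivial} if every $K_c$ equals $\{0\}$.
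\end{definition}

Each cell can thus explain any of its displacements by displacements of its neighbors. These explanations need not fit together globally.

\begin{theorem}[Exact stability criterion]\label{thm:main}
For the model \eqref{eq:dyn}, \eqref{eq:meas} under Assumption~\ref{as:B}, and for any architecture, the following are equivalent.
\begin{enumerate}
\item[(a)] Some conservative filter is stable.
\item[(b)] Some linear, consistent, conservative filter with finite memory, built from scalar CI updates, is stable.
\item[(c)] Every phantom is trivial.
\end{enumerate}
If (c) fails, there is a cell $c$ for which $\operatorname{tr}P_c(k)$ grows at least linearly in every conservative filter.
\end{theorem}

The proof has two parts. We first hide a phantom inside the process noise, so that no step can rule it out. We then show that, without a phantom, a set iteration contracts geometrically, and we dualize this iteration into a filter. Below, $A$ acts on tuples agent by agent.

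\begin{lemma}\label{lem:lower}
For every phantom there is $\epsilon>0$ such that every record of $\xi_{S_c}(k)$ in every conservative filter satisfies
\begin{equation}\label{eq:lower}
P_c(k)\ge\epsilon\sum_{s=0}^{k-1}(A^sx)(A^sx)^\top\quad\text{for all }x\in K_c.
\end{equation}
In particular, if $\ell^\top x\neq0$ for some $x\in K_c$, the reported variance of $\ell^\top\xi_{S_c}(k)$ grows at least linearly.
\end{lemma}
\begin{proof}
Pad the extensions $\bar x$ of Definition~\ref{def:ph} with zeros to elements of $V^{\mathcal V}$. They are uniformly bounded. Hence there is $\epsilon>0$ with $\epsilon\bar x\bar x^\top\le Q:=\operatorname{diag}(Q_i)$ for all of them. With independent standard normal scalars $\zeta_s$, define
$$\psi^x(k)=\sqrt\epsilon\sum_{s<k}\zeta_sA^{k-1-s}x.$$
We prove by induction over the steps that each record $(\Lambda,\hat y,P)$ of each cell $c$ satisfies
\begin{equation}\label{eq:ind}
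P\ge\operatorname{Cov}\Lambda(\psi^x)\quad\text{for all }x\in K_c.
\end{equation}
This holds for the priors because $\psi^x(0)=0$.

Consider a step of $c$ with inputs $(\Lambda_l,\hat y_l,P_l)$. Fix $x\in K_c$ and its extension $\bar x$. Realize the process noise as
$$w(s)=\sqrt\epsilon\,\zeta_s\bar x+w'(s),\quad w'(s)\sim\mathcal N(0,Q-\epsilon\bar x\bar x^\top),$$
with all terms independent. This is exactly the law in \eqref{eq:dyn}. We obtain $\xi=\psi^{\bar x}+\xi'$, where $\xi'$ starts at $\xi(0)$ and is driven by $w'$.

Test the step with the inputs $\hat y_l=\Lambda_l(\xi')$. Their errors are $\Lambda_l(\psi^{\bar x})$. Since $\bar x_{S_d}\in K_d$ for $d\in\mathcal N_c$, the induction hypothesis gives condition 1) of Definition~\ref{def:cons}. Conditions 2) and 3) hold by construction. The output must therefore be consistent.

Because $\bar x$ is invisible to $\mathcal E_c$, the process $\psi^{\bar x}$ cancels from every measurement that the step reads. Thus $\Lambda(\xi')-\hat y$ is independent of $(\zeta_s)$. The output error is
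$$\Lambda(\psi^x)+(\Lambda(\xi')-\hat y),$$
and its second moment is at least $\operatorname{Cov}\Lambda(\psi^x)$. This proves \eqref{eq:ind}, and \eqref{eq:lower} is a special case. Finally, if $\ell^\top x\ne0$, then $\ell^\top A^sx$ is a nonzero polynomial in $s$, so the sum of its squares grows at least linearly.
\end{proof}

\textit{Proof of Theorem~\ref{thm:main}.} Clearly (b) implies (a). Lemma~\ref{lem:lower} shows that (a) implies (c) and gives the last assertion. Assume (c).

\emph{Contraction.} For a family $K=(K_c)$, let $\Phi(K)_c$ be the set of $x\in V^{S_c}$ that have an extension as in Definition~\ref{def:ph}. The map $\Phi$ is monotone and commutes with positive scaling. It preserves compactness, convexity and membership of $0$. Also $\Phi(K)\subseteq K$, since $c\in\mathcal N_c$.

Let $K^0$ be the family of closed unit balls and $K^t=\Phi^t(K^0)$. If $x\in\bigcap_tK^t_c$, its admissible extensions at the successive levels form a decreasing sequence of nonempty compact sets. So $\bigcap_tK^t$ is a phantom, and it is trivial by (c). Compactness gives an $L$ with $K^L\subseteq\frac12K^0$, and therefore
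\begin{equation}\label{eq:contr}
K^{sL}\subseteq2^{-s}K^0\qquad(s\ge1).
\end{equation}

\emph{Duality.} Put $h^t_c(\ell)=\max_{x\in K^t_c}\ell^\top x$. We claim that
\begin{equation}\label{eq:dual}
h_c^{t+1}(\ell)=\inf\sum_{d\in\mathcal N_c}h^t_d(\ell_d),
\end{equation}
where the infimum is over all identities on $V^{\bar S_c}$ of the form
\begin{equation}\label{eq:id}
\ell^\top x_{S_c}=\sum_{d\in\mathcal N_c}\ell_d^\top x_{S_d}+\sum_{e=(j,i)\in\mathcal E_c}\lambda_e^\top G_e(x_i-x_j).
\end{equation}
Let $Z$ be the space of tuples $(x_{S_d})_{d\in\mathcal N_c}$ with $x$ invisible to $\mathcal E_c$. The tuples $(\ell_d)$ that occur in \eqref{eq:id} form a translate of $Z^\perp$. For $y\in\prod_dK_d^t$, the infimum of $\sum_d\ell_d^\top y_d$ over this translate is $\ell^\top y_c$ if $y\in Z$, and $-\infty$ otherwise. Maximizing over $y$ gives $h_c^{t+1}(\ell)$. The product set is compact and convex, so the minimax theorem yields \eqref{eq:dual}.

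\emph{The bank of updates.} Suppose that at time $k_0$ every cell has a consistent record of its current state with covariance $\sigma^2I$. We claim the following for all $t,c,\ell$ and $\eta>0$. A fixed finite list of scalar CI updates gives cell $c$, by time $k_0+(m+t)B$, an estimate of $\ell^\top\xi_{S_c}(k_0)$ with RMS bound
\begin{equation}\label{eq:rms}
(h^t_c(\ell)+\eta)\sigma+C,
\end{equation}
where $C$ depends on neither $\sigma$ nor $k_0$.

For $t=0$, the existing record gives the bound $\|\ell\|\sigma$. To pass from $t$ to $t+1$, choose an identity \eqref{eq:id} within $\eta/2$ of the infimum in \eqref{eq:dual}. By induction, each $d\in\mathcal N_c$ estimates $\ell_d^\top\xi_{S_d}(k_0)$ with tolerance $\eta/(2|\mathcal N_c|)$. It sends the result within $B$ steps. Cell $c$ adds these estimates and the terms $\lambda_e^\top y_e(k_0)$, formed from the window that starts at $k_0$. Lemmas~\ref{lem:ci} and~\ref{lem:edge} give \eqref{eq:rms}.

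\emph{Closing the loop.} Apply the claim to the coordinate vectors $\ell$, with $t=sL$ and $\eta=2^{-s}$. There are at most $mN$ of them per cell. By \eqref{eq:contr}, after $\tau=(m+sL)B$ time steps each cell knows $\xi_{S_c}(k_0)$ with RMS error norm at most $\sqrt{mN}(2^{1-s}\sigma+C)$. It multiplies this estimate by $A^\tau$ and accounts for the process noise by Lemma~\ref{lem:ci}. The result is a record of the current state with covariance $\sigma_+^2I$, where
$$\sigma_+=\sqrt{mN}\,\|A^\tau\|\,2^{1-s}\sigma+C'.$$
Since $\|A^\tau\|$ grows polynomially in $s$, we can fix $s$ so that the coefficient of $\sigma$ is at most $1/2$. Repeating the procedure keeps $\sigma$ bounded. At intermediate times the cells predict from their latest records. Every bound used holds for arbitrary correlations, so the filter is conservative and consistent. This proves (b). $\blacksquare$

For the agent-wise architecture the criterion takes a simple static form. For an IMU it involves only translations and yaw.

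\begin{corollary}\label{cor:agent}
A stable agent-wise conservative filter exists if and only if the only nonempty bounded sets $K_i\subset V_0$ with $K_f=\{0\}$ and
\begin{equation}\label{eq:agent}
H_eK_i\subseteq H_eK_j\quad\text{for all }e=(j,i)\in\mathcal E
\end{equation}
are $K_i=\{0\}$. For a bidirectional network with scalar inter-agent measurements, this can be checked by rank tests and one linear program.
\end{corollary}
\begin{proof}
Each $U_e$ is $A$-invariant, so $A-I$ maps phantoms to phantoms. Starting from a nontrivial phantom, the last nontrivial iterate lies in $V_0$. There $U_e$ agrees with $\ker H_e$, and Definition~\ref{def:ph} becomes \eqref{eq:agent}.

For the second claim, replace each $K_i$ by its closed symmetric convex hull. Let $W_i\subseteq V_0$ be the kernel in $V_0$ of the environmental sensors of $i$. Then \eqref{eq:agent} says that $K_i\subseteq W_i$ and that $H_eK_i=H_eK_j=[-b_e,b_e]$ on each inter-agent edge. A nontrivial solution with $b=0$ exists exactly when a nonzero vector of some $W_i$ is annihilated by all inter-agent rows at $i$. A solution with $b\ne0$ exists exactly when the system
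$$x_{i,e}\in W_i,\quad H_ex_{i,e}=b_e,\quad|H_{e'}x_{i,e}|\le b_{e'},\quad\sum_eb_e=1$$
is feasible, where $e,e'$ range over the inter-agent edges at $i$. Indeed, given the sets, rescale and let $x_{i,e}$ maximize $H_e$ on $K_i$. Conversely, take $K_i=\operatorname{conv}\{0,\pm x_{i,e}\}$.
\end{proof}

For pose sensors, $H_e$ is injective on $V_0$ and \eqref{eq:agent} reads $K_i\subseteq K_j$. The criterion is then exactly the spanning tree condition of~\cite{li}. In full generality no finite test can replace it, as the Appendix shows.

\begin{proposition}\label{prop:undec}
Given a directed network with rational matrices $H_e$, with $A=I$ and with $m$ part of the input, it is undecidable whether a stable agent-wise conservative filter exists.
\end{proposition}

\subsection{Range Networks Can Require Linear Width}
One might hope to remove all phantoms of an observable network by using slightly larger clusters. We show that this fails even when the centralized problem is uniformly well conditioned. In this subsection and the next, $B$, the process and prior covariances, and the noise level of each sensor type are fixed. Constants do not depend on $N$.

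\begin{theorem}[Linear width is necessary]\label{thm:range}
For the IMU model \eqref{eq:imu} there are $\beta,C>0$ and, for arbitrarily large $N$, bidirectional networks of $N$ agents at rest with the following properties. Each agent measures its attitude and at most $C$ ranges to agents or known features.
\begin{enumerate}
\item[(a)] The centralized KF has covariance at most $CI$ for every agent at every time.
\item[(b)] For every architecture of width at most $\beta N$, every conservative filter reports a position variance that grows at least linearly in time for at least $\beta N$ agents.
\end{enumerate}
\end{theorem}

We embed in the network a linear system that has only the zero solution, but has bounded nonzero solutions locally. Orient the graph of Lemma~\ref{lem:exp} arbitrarily, and let $T=-T^\top$ be its signed adjacency matrix. Consider
\begin{equation}\label{eq:sys}
(I+T)a=0,\qquad a\in\mathbb R^n.
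\end{equation}
Equation $v$ has coefficients $\pm1$ on the $17$ variables in $\Gamma(\{v\})$. Skew-symmetry gives
\begin{equation}\label{eq:coer}
\|(I+T)a\|^2=\|a\|^2+\|Ta\|^2\ge\|a\|^2.
\end{equation}

We say that a network \emph{encodes} \eqref{eq:sys} along $x^*\in V$ if each agent $i$ has a set $D_i$ of at most $17$ variables and a linear map $\phi_i:\mathbb R^{D_i}\to V$ with the following two properties. Here $D_f=\emptyset$ and $\phi_f=0$.
\begin{itemize}
\item Each variable $v$ has an agent, also called $v$, with $D_v=\{v\}$ and $\phi_v(a)=a_vx^*$.
\item For each edge $e=(j,i)$, we have $\phi_i(a)-\phi_j(a)\in U_e$ whenever $a$ satisfies the equations supported in $D_i\cup D_j$.
\end{itemize}
The next two lemmas are proved in the Appendix. Write $\mathcal R(x)=\sum_{e=(j,i)}\|G_e(x_i-x_j)\|^2$.

\begin{lemma}\label{lem:enc}
Suppose a network encodes \eqref{eq:sys} along $x^*$, and let $\ell^\top x^*\ne0$. In every conservative filter of width at most $r/17$, the reported variance of $\ell^\top\xi_v(k)$ grows at least linearly for each variable agent $v$.
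\end{lemma}

\begin{lemma}\label{lem:kf}
Suppose each agent meets at most $\Delta$ edges and $(\ell^\top x_i)^2\le C_0\mathcal R(x)$ for all $x\in V^{\mathcal V}$. Then the centralized KF variance of $\ell^\top\xi_i(k)$ is at most $2\Delta\rho^2C_0$ for $k\ge mB$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:range}.} All agents lie in a horizontal plane. Each measures its attitude and the range to a feature directly below it. We describe the construction through the translations that it leaves invisible.

A \emph{slider} also measures the range to a feature along the second horizontal axis. Its remaining translation is $(a,0,0)$, and we call $a$ its value. A \emph{pinned} slider measures one more range, along the first axis, which forces $a=0$. A range between two sliders forces equal values, provided its direction has a nonzero first component.

An \emph{averager} consists of a hub and three sliders, called ports, at offsets $(1,0)$, $(1,1)$ and $(1,-1)$ from it. The hub ranges to each port. If the hub moves by $(y_1,y_2,0)$ and the port values are $a_1,a_2,a_3$, then invisibility means
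$$y_1=a_1,\qquad y_1+y_2=a_2,\qquad y_1-y_2=a_3.$$
This is solvable exactly when $2a_1=a_2+a_3$, and the solution is then unique. Joining the ports by ranges to three other sliders imposes this relation on them. Two averagers, an extra slider with value $s$ and a pinned slider impose $2s=a+b$ and $2s=c+0$, that is, $a+b=c$.

Give each variable of \eqref{eq:sys} a slider. For each equation, build a private gadget that forms the successive partial sums, and pin the last one. A difference $c=a-b$ is written as $c+b=a$. Place the averagers and the remaining sliders along the first axis at spacing $10$. Every range between two sliders then has a direction $u$ with $|u_1|\ge1/2$. Degrees are bounded and $n\le N\le Cn$.

For a private agent $i$ of equation $v$, put $D_i=\Gamma(\{v\})$. On the solutions of that equation, let $\phi_i(a)$ be the forced translation of $i$, and extend $\phi_i$ linearly. Each inter-agent edge has a private endpoint, so the network encodes \eqref{eq:sys} along the unit translation in the first axis. Lemma~\ref{lem:enc} gives (b).

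For (a), take arbitrary translations $p_i$, and call the numbers $u^\top(p_i-p_j)$, over all ranges, the residuals. Let $a_v$ be the first component of $p_v$. The relations above hold up to bounded multiples of residuals. Hence $((I+T)a)_v$ is a combination, with bounded coefficients, of the residuals of gadget $v$ and its variable agents. Each residual is used boundedly often, so \eqref{eq:coer} bounds $\|a\|^2$ by a constant times the sum of squared residuals. Every other coordinate is a bounded combination of the variables and residuals of one gadget. Thus
$$\sum_i\|p_i\|^2\le C\sum_{\rm ranges}(u^\top(p_i-p_j))^2.$$
The same inequality holds with velocities in place of the $p_i$. For an edge carrying a range, $U_e^\perp$ contains $(0,u,0)$ and $(0,0,u)$. For an edge carrying attitude, it contains all $(\theta,0,0)$. It follows that $\|x\|^2\le C_0\mathcal R(x)$.

Up to rotations about the vertical, which commute with $A$, only finitely many matrices $H_e$ occur. So $\rho$ is independent of $N$, and Lemma~\ref{lem:kf} gives (a) for $k\ge mB$. For smaller $k$, prediction from the prior suffices. $\blacksquare$

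The construction uses ranges between distant agents. We make no claim of linear width under a fixed sensing radius.

\subsection{Classification of Sensor Sets}
Fix a finite set $\mathcal H$ of sensors of the form \eqref{eq:meas}. A network is \emph{over} $\mathcal H$ if each edge, including each edge from $f$, carries one or more sensors of $\mathcal H$. Let $\mathcal L$ be the lattice generated by their blind subspaces.

\begin{theorem}[Dichotomy]\label{thm:dich}
Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\mathcal L$ is distributive. On every bidirectional network over $\mathcal H$, Algorithm~\ref{alg} reports a bounded variance for each quantity $\ell^\top\xi_i$ whose centralized KF variance is bounded.
\item[(b)] $\mathcal L$ is not distributive. There are $\ell\in V$, $\beta,C>0$ and arbitrarily large bounded-degree bidirectional networks over $\mathcal H$ in which at least $\beta N$ agents $v$ have the following property. The centralized KF variance of $\ell^\top\xi_v$ is at most $C$, while the variance reported by any conservative filter of width at most $\beta N$ grows at least linearly in time.
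\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $\mathcal L$ is distributive. Take a basis $(b_s)$ from Lemma~\ref{lem:lattice}, with dual basis $(\ell_s)$. Let $\mathcal V_s$ be the set of agents reachable from $f$ through edges with $b_s\notin U_e$. Such edges satisfy $\ell_s\in U_e^\perp$. By Lemma~\ref{lem:path}, the reported variance of $\ell_s^\top\xi_i$ is bounded for $i\in\mathcal V_s$.

By bidirectionality, the tuple equal to $0$ on $\mathcal V_s$ and to $b_s$ elsewhere is invisible to all edges. It is a phantom of the one-cell architecture. By Lemma~\ref{lem:lower}, a bounded KF variance of $\ell^\top\xi_i$ forces $\ell^\top b_s=0$ whenever $i\notin\mathcal V_s$. Hence $\ell$ lies in the span of $\{\ell_s:i\in\mathcal V_s\}$, which proves (a).

Now suppose $\mathcal L$ is not distributive. For each $U\in\mathcal L$ there is a finite two-terminal network, a \emph{$U$-link}, whose terminal values extend to an invisible tuple exactly when their difference lies in $U$. Indeed, series connection realizes sums and parallel connection realizes intersections.

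Take $U_1,U_2,U_3$ from Lemma~\ref{lem:lattice}. In $U_\vee/U_\wedge$ their images are pairwise complementary. We can therefore identify this quotient with $W\oplus W$, where $W\neq\{0\}$, so that the images are $W\oplus0$, $0\oplus W$ and the diagonal. A slider is now an agent tied to $f$ by a $U_1$-link. Its class is $(a,0)$ with $a\in W$. A $U_\wedge$-link to $f$ pins it.

Addition is von Staudt's classical construction. Take sliders with values $a,b,c$. Tie a new agent to $f$ by a $U_2$-link and to the first slider by a $U_3$-link. Its class must be $(0,-a)$. Tie a second new agent to this one by a $U_1$-link and to the second slider by a $U_2$-link. Its class must be $(b,-a)$. A $U_3$-link from it to the third slider forces $c=a+b$. Conversely, if $c=a+b$, any representatives of these classes satisfy all the links, because $U_\wedge\subseteq U_1\cap U_2\cap U_3$.

As before, give each variable a slider and each equation a private gadget of bounded size. Choose $x^*\in U_1\setminus U_\wedge$ and $\ell\in U_\wedge^\perp$ with $\ell^\top x^*=1$. If real numbers $(a_u)$ solve an equation, the values $a_ux^*$ extend invisibly over its gadget, and the extension can be chosen linear. On the link that ties slider $v$ to $f$, choose an extension linear in $a_v$ alone. These choices encode \eqref{eq:sys} along $x^*$, so Lemma~\ref{lem:enc} gives the lower bound.

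For arbitrary $x$, put $a_v=\ell^\top x_v$. The functional $((I+T)a)_v$ vanishes when $x$ is invisible to gadget $v$ and to the ties of its variables. Its square is thus at most a constant times the corresponding part of $\mathcal R(x)$. The constant is uniform because there are finitely many gadget types. Summing and using \eqref{eq:coer} gives $\|a\|^2\le C_0\mathcal R(x)$. Lemma~\ref{lem:kf}, with prediction from the prior for $k<mB$, completes the proof.
\end{proof}

For the IMU, the pose sensor, the attitude sensor and ranges along the three coordinate axes all have coordinate blind subspaces, so together they fall under (a). Adding the range along one horizontal diagonal moves the set to (b).

\section{Examples}
Agent-wise phantoms also occur without the constructions above. We give two scenarios for the IMU model at rest, in which every agent measures its attitude. Applying powers of $A-I$ shows that observability can then be tested on translations.

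In the first scenario, three agents form an equilateral triangle. They range to one another, and each measures the bearing of a known feature at the center. Only the radial displacements $s_i$ remain undetermined by the bearings, and the ranges measure the three sums $s_i+s_j$. The network is observable. Nevertheless, the sets $K_i=\{s_i=\pm1\}$ satisfy \eqref{eq:agent}, so no agent-wise conservative filter is stable.

The second scenario needs no symmetry. Some agents are \emph{sighted} and measure their full pose. The others, of which there is at least one, have no environmental measurement besides attitude. Agents are linked by bidirectional ranges with unit directions $u_e$. Let $d(i)$ be the hop distance to the sighted agents.

\begin{proposition}\label{prop:collar}
Let $0<\gamma<1$ and an integer $q\ge2$ satisfy $\gamma^{2(q-1)}\le1-\gamma^2$. Suppose that
\begin{enumerate}
\item each agent with $1\le d(i)<q$ has exactly one neighbor $j$ with $d(j)\le d(i)$;
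\item at each agent with $1\le d(i)\le q$, the directions to distinct neighbors satisfy $|u_e^\top u_{e'}|\le\gamma$.
\end{enumerate}
Then no agent-wise conservative filter is stable, whatever the rest of the network is.
\end{proposition}
\begin{proof}
Treat the range edges as undirected. Set $\delta_e=1$ on edges that touch a sighted agent. If $1\le d(i)<q$ and $e$ is the unique edge from $i$ toward the sighted agents, set $\delta_{e'}=\delta_e(u_e^\top u_{e'})^2$ on its other edges. Set $\delta_e=0$ on all remaining edges, and put $b_e=\sqrt{1-\delta_e}$. With $\mathbb B$ the unit ball of translations, define
$$K_i=\begin{cases}\{0\},&d(i)=0,\\(I-\delta_eu_eu_e^\top)^{1/2}\mathbb B,&1\le d(i)<q,\\\operatorname{conv}\{\pm b_{e'}u_{e'}:e'\ni i\},&d(i)=q,\\\mathbb B,&d(i)>q.\end{cases}$$
We claim that $u_{e'}^\top K_i=[-b_{e'},b_{e'}]$ for every edge $e'$ at $i$. This is immediate unless $d(i)=q$. In that case $\delta_{e'}\le\gamma^{2(q-1)}$, so $b_{e'}\ge\gamma$, while the other generators of $K_i$ have projections of size at most $\gamma$. Thus \eqref{eq:agent} holds, and $K_i\ne\{0\}$ for every unsighted agent.
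\end{proof}

For instance, root three ternary trees of depth three at non-collinear sighted agents. At each non-leaf, direct the edges along distinct axes of a regular tetrahedron. Place the trees so that the leaves affinely span $\mathbb R^3$, and let all leaves range to one another. The leaves form an infinitesimally rigid body. Each parent is attached to its children in three independent directions, so the whole network is infinitesimally rigid, and the three roots make it observable. Proposition~\ref{prop:collar} applies with $\gamma=1/2$ and $q=2$. Both conclusions persist under all small changes of the positions, so the failure occurs on an open set of formations.

\section{Conclusion and Future Work}
In the linearized model with constant Jacobians, phantoms are the only obstruction to bounded covariance for conservative filters. With full-pose measurements their absence reduces to a spanning tree condition. With ranges it can require clusters containing a constant fraction of the team. The stabilizing bank of Theorem~\ref{thm:main} is designed from the whole network, and we have not bounded its size. It remains to characterize stability with a single estimate per agent for non-distributive sensor sets, and to determine how much relative motion is needed to destroy a phantom.

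\section{Appendix: Technical Support for Section V}
\subsection{A Supporting Lemma}
The following argument adapts the closure technique for expanding systems in proof complexity~\cite{ar} to bounded real variables.

\begin{lemma}\label{lem:local}
For the sets $D$ of at most $r$ variables of \eqref{eq:sys}, there are sets $F_D\subseteq[-1,1]^D$ containing $0$ such that:
\begin{enumerate}
\item each $a\in F_D$ satisfies the equations supported in $D$;
\item if $D\subseteq D'$, the restriction of $F_{D'}$ to $D$ equals $F_D$;
\item $F_{\{v\}}=[-1,1]$ for every $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_D$ consist of the $a\in[-1,1]^D$ that, for each set $I$ of at most $r$ equations, extend to a solution of $I$ in $[-1,1]^n$. Property 1) is immediate, as is the fact that restrictions of $F_{D'}$ lie in $F_D$.

Fix $D'$ with $|D'|\le r$. Call a set $I$ of equations \emph{tight} if $|I|\le2r$ and $|\Gamma(I)\setminus D'|\le\frac34\cdot17|I|$. The empty set is tight. By Lemma~\ref{lem:exp}, a tight set has
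\begin{equation}\label{eq:tight}
|I|\le8|D'|/17\le r.
\end{equation}
Let $I^*$ be a tight set of maximum size. We claim that if $b\in[-1,1]^n$ solves $I^*$, then $b_{D'}\in F_{D'}$.

Call the variables outside $D'\cup\Gamma(I^*)$ \emph{free}. Let $|I|\le r$, and let $I'\subseteq I\setminus I^*$ be nonempty. The set $I^*\cup I'$ has at most $2r$ elements and is not tight. Therefore $I'$ involves more than $\frac34\cdot17|I'|$ free variables. It has $17|I'|$ variable occurrences in total, so more than $\frac12\cdot17|I'|$ free variables occur in it exactly once. Some equation of $I'$ thus contains nine free variables that occur in no other equation of $I'$.

Remove such equations one at a time from $I\setminus I^*$, and reverse the order. Each equation now has nine free variables absent from all earlier ones. Starting from $b$, process the equations in this order, resetting those nine variables to cancel the other eight terms. This is possible within $[-1,1]$. It affects neither $D'$, nor $I^*$, nor an earlier equation. The result solves $I$, which proves the claim.

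By \eqref{eq:tight}, each $a\in F_D$ with $D\subseteq D'$ extends to a solution $b\in[-1,1]^n$ of $I^*$. The claim then gives 2). If $D'=\{v\}$, then \eqref{eq:tight} forces $I^*=\emptyset$, which gives 3).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:enc}}
Write $D(S)=\bigcup_{i\in S}D_i$. The width bound gives $|D(\bar S_c)|\le r$. Define the nonempty bounded sets
$$K_c=\{(\phi_i(a))_{i\in S_c}:a\in F_{D(S_c)}\}.$$
Given $a\in F_{D(S_c)}$, extend it to $\bar a\in F_{D(\bar S_c)}$ by Lemma~\ref{lem:local}, and put $\bar x_i=\phi_i(\bar a)$ for $i\in\bar S_c$. Property 2) gives $\bar x_{S_d}\in K_d$ for $d\in\mathcal N_c$. Property 1) and the definition of an encoding show that $\bar x$ is invisible to $\mathcal E_c$. Thus $(K_c)$ is a phantom. If a variable agent $v$ lies in $S_c$, properties 2) and 3) give an $x\in K_c$ with $x_v=x^*$. Lemma~\ref{lem:lower} now applies. $\blacksquare$

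\subsection{Proof of Lemma~\ref{lem:kf}}
By the hypothesis, the given functional can be written as
$$\sum_{e=(j,j')}\lambda_e^\top G_e(x_{j'}-x_j),\qquad\sum_e\|\lambda_e\|^2\le C_0.$$
Estimate it by $\sum_e\lambda_e^\top y_e(k)$, using windows that end at $k$. The errors $\nu_e$ and $\nu_{e'}$ are independent unless $e$ and $e'$ share an agent. Each edge shares an agent with at most $2\Delta$ edges, itself included. Bounding each covariance by the mean of the two variances gives a total variance of at most $2\Delta\rho^2C_0$. The centralized KF does at least as well. $\blacksquare$

\subsection{Proof of Proposition~\ref{prop:undec}}
The threshold problem for probabilistic automata is undecidable~\cite{bc}. Its input consists of rational column-stochastic matrices $M_1,\ldots,M_l$, a rational probability vector $\pi$, a zero-one vector $\eta$ and a rational $\lambda\in(0,1)$. It asks whether some product $M$ of these matrices satisfies $\eta^\top M\pi>\lambda$.

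Following the idea of~\cite{bt}, add the matrix $M_0=\pi\eta^\top/\lambda$. Let $Z$ be the intersection of the spaces $\ker\eta^\top M$ over all products $M$ of $M_1,\ldots,M_l$, including the empty product. It is computable by linear algebra and invariant under $M_0,\ldots,M_l$. If $\pi\in Z$, the answer is no. Otherwise let the matrices act on the quotient $W$ by $Z$.

If the answer is no, each product of $M_0,\ldots,M_l$ maps $\pi$ to a probability vector times a number in $[0,1]$. So a nonzero element of $W$ has a bounded orbit. If instead $\eta^\top M\pi>\lambda$, take any $y\notin Z$ and a product $M'$ with $\eta^\top M'y\ne0$. Then $(M_0M)^tM_0M'y$ is an unbounded sequence of multiples of $\pi$. So no nonzero element of $W$ has a bounded orbit.

Set $V=W\oplus W$, and take a hub $o$ and agents $s=0,\ldots,l$. Choose sensors with the kernels
$$\begin{aligned}U_{(f,o)}&=W\oplus0,&U_{(s,o)}&=\{(y,-M_sy)\},\\U_{(f,s)}&=0\oplus W,&U_{(o,s)}&=\{(-y,y)\}.\end{aligned}$$
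Identify each set of a phantom with a subset of $W$. The conditions \eqref{eq:agent} become $M_sK_o\subseteq K_s\subseteq K_o$ for all $s$. A nontrivial phantom therefore exists exactly when some nonzero element of $W$ has a bounded orbit. By Corollary~\ref{cor:agent}, a stable filter exists exactly when the answer to the threshold problem is yes. $\blacksquare$

\begin{thebibliography}{99}
\bibitem{julier} S.~J. Julier and J.~K. Uhlmann, ``A non-divergent estimation algorithm in the presence of unknown correlations,'' in \emph{Proc. American Control Conference}, 1997.
\bibitem{battistelli} G.~Battistelli and L.~Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol.~50, no.~3, 2014.
\bibitem{carrillo} L.~C. Carrillo-Arce, E.~D. Nerurkar, J.~L. Gordillo, and S.~I. Roumeliotis, ``Decentralized multi-robot cooperative localization using covariance intersection,'' in \emph{Proc. IEEE/RSJ IROS}, 2013.
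\bibitem{li} H.~Li, X.~Li, S.~Huang, C.~Yang, and J.~Wu, ``Covariance intersection-based invariant Kalman filtering for distributed pose estimation,'' arXiv:2409.07933, 2024.
\bibitem{xu} M.~Xu, X.~Yu, H.~Sier, S.~Huang, and T.~Westerlund, ``Consistent distributed invariant EKF SLAM with point and object features,'' arXiv:2610.31221, 2026.
\bibitem{zhu} J.~Zhu and S.~S. Kia, ``Cooperative localization under limited connectivity,'' arXiv:1904.13074, 2019.
\bibitem{chang} T.-K. Chang, K.~Chen, and A.~Mehta, ``Resilient and consistent multirobot cooperative localization with covariance intersection,'' \emph{IEEE Trans. Robotics}, vol.~38, no.~1, pp. 197--208, 2022.
\bibitem{trumpf} J.~Trumpf, B.~Zamani, and C.~Manzie, ``Conservative fusion of unbiased partial state estimates: CI is optimal,'' arXiv:2507.16216, 2025.
\bibitem{esci} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Revisiting split covariance intersection: Correlated components and optimality,'' arXiv:2501.07915, 2025.
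\bibitem{cros} C.~Cros, P.-O. Amblard, C.~Prieur, and J.-F. Da~Rocha, ``Fusion of distance measurements between agents with unknown correlations,'' arXiv:2306.05875, 2023.
\bibitem{mackworth} A.~K. Mackworth, ``Consistency in networks of relations,'' \emph{Artificial Intelligence}, vol.~8, no.~1, 1977.
\bibitem{feder} T.~Feder and M.~Y. Vardi, ``The computational structure of monotone monadic SNP and constraint satisfaction,'' \emph{SIAM J. Computing}, vol.~28, no.~1, 1998.
\bibitem{vontobel} P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes,'' arXiv:cs/0512078, 2005.
\bibitem{aspnes} J.~Aspnes \emph{et al.}, ``A theory of network localization,'' \emph{IEEE Trans. Mobile Computing}, vol.~5, no.~12, 2006.
\bibitem{pp} A.~Polishchuk and L.~Positselski, \emph{Quadratic Algebras}. American Mathematical Society, 2005.
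\bibitem{birkhoff} G.~Birkhoff, \emph{Lattice Theory}, 3rd ed. American Mathematical Society, 1967.
\bibitem{hlw} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, no.~4, 2006.
\bibitem{decarli} N.~De~Carli, N.~Bastianello, and D.~V. Dimarogonas, ``ADMM-based distributed Kalman-like observer with applications to cooperative localization,'' arXiv:2604.21608, 2026.
\bibitem{farina} M.~Farina and R.~Carli, ``Partition-based distributed Kalman filter with plug and play features,'' \emph{IEEE Trans. Control of Network Systems}, vol.~5, no.~1, 2018.
\bibitem{ar} M.~Alekhnovich and A.~A. Razborov, ``Lower bounds for polynomial calculus: Non-binomial case,'' in \emph{Proc. IEEE FOCS}, 2001.
\bibitem{bc} V.~D. Blondel and V.~Canterini, ``Undecidable problems for probabilistic automata of fixed dimension,'' \emph{Theory of Computing Systems}, vol.~36, no.~3, 2003.
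\bibitem{bt} V.~D. Blondel and J.~N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, vol.~41, no.~2, 2000.
\end{thebibliography}

\end{document}
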